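# Probabilistic and Team PFIN-type Learning: Complexity of the Hierarchy and the Cost of Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of the probability hierarchy for Popperian finite learning. Ambainis proved, by transfinite induction up to $\epsilon_0$, that it is decidable whether two success probabilities give the same learning power. We show that this problem is in coNP, and that it is coNP-hard under zero-error randomized reductions. The hardness begins exactly at probability $2/5$.

We also determine the cost of replacing a probabilistic learner by a team. For large $n$, the least $k$ such that teams of $nk$ machines, $k$ of which must succeed, can simulate success probability $1/n$ lies between $F_{\epsilon_0}(n-9)$ and $F_{\epsilon_0}(9n)$. Consequently, the combinatorial form of the equivalence between probabilistic and team learning is unprovable in Peano arithmetic. If the team is given $n-1$ extra machines, every $k$ works.

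## 1 Introduction

In inductive inference [13], a machine reads the values of a recursive function and tries to find a program for it. In finite learning (FIN) it has a single attempt. In Popperian finite learning (PFIN), every program that it outputs must also be total. A central problem for these models is how the power of a probabilistic machine depends on its probability of success, and how it compares with the power of a team of deterministic machines.

Freivalds [12] solved the problem for probabilities above $1/2$. For PFIN, Daley, Kalyanasundaram and Velauthapillai [8, 9] found all points of $[3/7,1]$ at which the power changes. Even the interval $[2/5,1/2]$ was considered out of reach (see the survey [4]). Teams also turned out to be subtle. Their power depends on their size as well as on their success ratio [8, 14].

Building on work of Kummer [16], Ambainis [3] obtained general results. He showed that the PFIN hierarchy is well-ordered downwards, with order type $\epsilon_0$. By induction along this order, he proved that the equivalence of two probabilities is decidable, and that every rational probability is matched by some team with the same success ratio. His proofs give no bound on the running time or on the size of the team. He asked for the computational complexity of the decision problem and for the density of the hierarchy.

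In this paper we answer both questions and bound the team size. Probabilities are given as fractions in binary, and $F_{\epsilon_0}$ is the function at level $\epsilon_0$ of the fast-growing hierarchy.

- **Complexity.** Deciding whether $\mathrm{PFIN}\langle p\rangle=\mathrm{PFIN}\langle q\rangle$ is in coNP (Theorem 2). For every fixed $\theta>0$, the problem is solvable in polynomial time on $[2/5+\theta,1]$, and is coNP-hard under zero-error randomized reductions on $[2/5,2/5+\theta]$ (Theorem 4).
- **Density.** For large $n$, the longest gap of the hierarchy in $[\frac1{n+1},\frac1n]$ has length between $1/F_{\epsilon_0}(9n)$ and $1/F_{\epsilon_0}(n-8)$ (Theorem 5).
- **Team size.** For large $n$, the least $k$ with $\mathrm{PFIN}\langle 1/n\rangle=[k,nk]\mathrm{PFIN}$ is between $F_{\epsilon_0}(n-9)$ and $F_{\epsilon_0}(9n)$ (Theorem 7).

So the two applications of $\epsilon_0$ in [3] are very different. The decision algorithm can be replaced by a search for a short certificate. The simulation by teams, in its combinatorial form, is beyond Peano arithmetic (Corollary 3).

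The closest work outside learning theory concerns the *fusible numbers* of Erickson, Nivasch and Xu [11] and their generalizations [7]. After a change of variable, the fusible numbers form a subset of the PFIN hierarchy. Our upper bound on gaps is an immediate consequence of this observation and the density theorem of [11]. We also use that theorem in the proofs of Theorems 2 and 7.

The main work is the coNP bound. Points of the hierarchy are values of trees, which can be enormous. We prove that, in the range where the hierarchy is not already dense, each point can be approximated to $L$ bits, from either side, by a point with a description of length polynomial in $L$.

## 2 Technical preliminaries

### 2.1 Notations

Logarithms are binary, and $x_+=\max(x,0)$. Trees are finite and rooted. Constants implied by $O(\cdot)$ are absolute.

### 2.2 Probabilistic and team learning

A PFIN machine reads $f(0),f(1),\ldots$ and outputs at most one program, its *conjecture*. On every input, the conjecture must compute a total function. The machine *learns* $f$ if its conjecture computes $f$.

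A set of recursive functions belongs to $\mathrm{PFIN}\langle p\rangle$ if some probabilistic PFIN machine learns each of its members with probability at least $p$. It belongs to $[k,n]\mathrm{PFIN}$ if there are $n$ deterministic PFIN machines such that each of its members is learned by at least $k$ of them. Choosing a machine at random shows that $[k,n]\mathrm{PFIN}\subseteq\mathrm{PFIN}\langle k/n\rangle$.

### 2.3 Description of the hierarchy

The *share* of a real $x$ at a real $z$ is $x+1-z$. For a nonempty list $x_1,\ldots,x_s$, put
$$H(z)=\sum_{i=1}^s(x_i+1-z)_+ .$$
Let $G(x_1,\ldots,x_s)$ be the unique $z$ with $H(z)=1$. Equivalently,
$$G(x_1,\ldots,x_s)=\max_{\emptyset\ne I\subseteq\{1,\ldots,s\}}\Big(\frac1{|I|}\sum_{i\in I}x_i+1-\frac1{|I|}\Big).\tag{1}$$
The maximum is attained by the set of arguments with positive share at $G$. The function $G$ is monotone, does not decrease when an argument is added, and is at least $\max_i x_i$.

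The slope of $H$ is at most $-1$ wherever $H>0$. Hence $G\le z$ iff $H(z)\le1$, and $G\ge z$ iff $H(z)\ge1$. Moreover, for $0<\varepsilon<1$,
$$H(z)\in[1,1+\varepsilon]\Rightarrow G\in[z,z+\varepsilon],\qquad H(z)\in[1-\varepsilon,1]\Rightarrow G\in[z-\varepsilon,z].\tag{2}$$

The *value* $W(T)$ of a one-vertex tree is $0$. If the root of $T$ has subtrees $T_1,\ldots,T_s$, then $W(T)=G(W(T_1),\ldots,W(T_s))$. Let
$$\mathcal B=\{W(T):T\text{ a tree}\},\qquad \mathcal A=\{1/(1+z):z\in\mathcal B\}.$$

**Fact 1** (Ambainis [3]). *For $0<p<q\le1$, we have $\mathrm{PFIN}\langle p\rangle=\mathrm{PFIN}\langle q\rangle$ iff $\mathcal A\cap[p,q)=\emptyset$. The set $\mathcal B$ is well-ordered. For every $n\ge1$ there is $k$ with $\mathrm{PFIN}\langle1/n\rangle=[k,nk]\mathrm{PFIN}$.*

In [3], the set $\mathcal A$ is generated from $1$ by a rule. The rule derives $p$ from $p_1,\ldots,p_s$ if there are $q_i\ge0$ with $\sum q_i=p$ and $p_i=p/(q_i+1-p)$. For $p=1/(1+z)$ and $p_i=1/(1+x_i)$, the ratio $q_i/p$ is the share of $x_i$ at $z$. So the two definitions agree.

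For each nonzero $z\in\mathcal B$, fix a smallest tree of value $z$. Let $x_1\ge\cdots\ge x_s$ be the values of the subtrees of its root, and let $d_i$ be their shares at $z$. By minimality,
$$s\ge2,\qquad d_1\ge\cdots\ge d_s>0,\qquad \sum_i d_i=1.$$
We call $x_1$ the *principal part* of $z$ and $x_2,\ldots,x_s$ its *side parts*. A side part has share at most $1/2$, so it is at most $z-1/2$. Parts have smaller trees than $z$, so we may use induction on parts.

### 2.4 Ordinals and fast-growing functions

Let $\omega_0=1$ and $\omega_{n+1}=\omega^{\omega_n}$, so that $\epsilon_0=\sup_n\omega_n$. The natural sum of ordinals is written $\oplus$. For limit ordinals in Cantor normal form, put $(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta x$, and $(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}$ when $\lambda$ is a limit. Define
$$F_0(x)=x+1,\quad F_{\alpha+1}(x)=F_\alpha^{(x)}(x),\quad F_\lambda(x)=F_{\lambda[x]}(x),\quad F_{\epsilon_0}(x)=F_{\omega_x}(x).$$
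The function $F_\omega$ eventually exceeds every primitive recursive function. Every provably total recursive function of Peano arithmetic is eventually below some $F_\alpha$ with $\alpha<\epsilon_0$, and hence below $F_{\epsilon_0}$ [6].

The fusible numbers are generated from $0$ by forming $(x+y+1)/2$ whenever $|x-y|<1$. This number equals $G(x,y)$, so all fusible numbers lie in $\mathcal B$. Theorem 1.2 of [11] therefore gives the following.

**Fact 2** (Erickson, Nivasch and Xu [11]). *For every integer $n\ge8$, each closed interval of length $1/F_{\epsilon_0}(n-7)$ in $[n,\infty)$ meets $\mathcal B$.*

## 3 Membership in coNP

Section 3.1 defines the certificates. Section 3.2 constructs certificates of polynomial length, but with an exponent that grows with the point being approximated. Sections 3.3 and 3.4 show that a point with a complicated side part of small share can be approximated directly. In Section 3.5 we use this to make the exponent constant.

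### 3.1 Descriptions

A *description* is a tree whose edges carry positive integer multiplicities. It stands for the tree obtained by repeating each subtree the indicated number of times. Its *length* is the total number of binary digits in the multiplicities. For $x\in\mathcal B$, let $\|x\|$ be the least length of a description of value $x$.

**Lemma 1.**

*(a) If a list $X$ of elements of $\mathcal B$ contains each $x$ exactly $m_x$ times, then $\|G(X)\|\le\sum_{m_x>0}(\|x\|+1+\log m_x)$. For $x\in\mathcal B$ and $j\ge1$, both $x+1-1/j$ and $x+1$ lie in $\mathcal B$, with*
$$\|x+1-1/j\|\le\|x\|+1+\log j,\qquad\|x+1\|\le\|x\|+4.$$

*(b) A description of length $\ell$ stands for a tree with at most $2^\ell$ vertices. Its value has denominator at most $2^\ell$ and is computable in time polynomial in $\ell$.*

**Proof.** The first claim of (a) is immediate. Applying $G$ to $j$ copies of $x$ gives $x+1-1/j$. Doing this twice with $j=2$ gives $x+1$.

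For (b), multiplicities with $b$ digits in total have sum less than $2^b$. Both bounds now follow by induction, using (1). To evaluate a vertex, sort the distinct values of its children in decreasing order. Then try each initial segment, with its multiplicities, as the set $I$ in (1). $\Box$

For $z\in\mathcal B$, let $C(z,\varepsilon)$ be the least $N$ such that each of the intervals $[z-\varepsilon,z]$ and $[z,z+\varepsilon]$ contains some $x\in\mathcal B$ with $\|x\|\le N$. Clearly $C(z,\varepsilon)\le\|z\|$. For $\varepsilon\ge1$, rounding to integers gives $C(z,\varepsilon)\le4\lceil z\rceil$.

### 3.2 Approximation along principal parts

The principal part of a number needs less accuracy than the number itself.

**Lemma 2.** *Let $0<\varepsilon<1$ and $s\ge2$. Let $x_1,\ldots,x_s$ be reals whose shares $d_i$ at $z$ all exceed $\varepsilon/4$. Put $\varepsilon_1=9\varepsilon/8$, and $\varepsilon_i=\varepsilon/2$ for $i\ge2$.*

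*(a) If $\sum d_i\in[1,1+\varepsilon/8]$ and $x_i'\in[x_i,x_i+\varepsilon_i]$ for all $i$, then $G(x'_1,\ldots,x'_s)\in[z,z+\varepsilon]$.*

*(b) If $\sum d_i\in[1-\varepsilon/8,1]$ and $x_i'\in[x_i-\varepsilon_i,x_i]$ for all $i$, then $G(x'_1,\ldots,x'_s)\in[z-\varepsilon,z]$.*

**Proof.** Let $H$ be formed from the $x_i'$. In (a), we have $H(z)\ge1$ and
$$H(z+\varepsilon)\le(d_1+\varepsilon/8)+(d_2-\varepsilon/4)+d_3+\cdots+d_s\le1.$$
In (b), we have $H(z)\le1$ and
$$H(z-\varepsilon)\ge(d_1-\varepsilon/8)+(d_2+\varepsilon/2)+d_3+\cdots+d_s\ge1.\qquad\Box$$

Next, we reduce the number of distinct side parts. The proof adapts the exchange argument of Eisenbrand and Shmonin [10].

**Lemma 3.** *Let $0<\varepsilon<1$ and $K=\lceil3\log(1/\varepsilon)\rceil+9$. Let $D$ be a nonempty multiset of reals greater than $\varepsilon/4$, with sum $\sigma\le1$. Then there are nonempty multisets with sums in $[\sigma,\sigma+\varepsilon/8]$ and $[\sigma-\varepsilon/8,\sigma]$, respectively. Each has fewer than $8/\varepsilon$ elements and uses at most $K$ distinct values, all from $D$.*

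**Proof.** We change $D$ in rounds, keeping its sum below $2$. It then always has fewer than $8/\varepsilon$ elements.

Suppose $K+1$ distinct values are present. Two subsets of them have sums differing by at most $2^{1-K}$. Removing common elements gives disjoint sets $I,J$ with $0\le\sum J-\sum I\le2^{1-K}$. Both are nonempty, because $2^{1-K}<\varepsilon/4$. Replace a copy of $I$ by a copy of $J$, repeatedly, until some value disappears. This is one round.

There are fewer than $4/\varepsilon$ rounds. In total, the sum increases by at most $(4/\varepsilon)(8/\varepsilon)2^{1-K}\le\varepsilon/8$. For the second multiset, replace $J$ by $I$ instead. $\Box$

**Lemma 4.** *Let $z\in\mathcal B$ have parts $x_i$ with shares $d_i$. Let $0<\varepsilon<1$ and $\ell=1+\log(1/\varepsilon)$.*

*(a) If $d_s\le\varepsilon/4$, then $C(z,\varepsilon)\le C(x_s,\varepsilon/2)+O(\ell)$.*

*(b) Otherwise, for some set $Y$ of $O(\ell)$ side parts,*
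$$C(z,\varepsilon)\le C(x_1,9\varepsilon/8)+\sum_{x\in Y}C(x,\varepsilon/2)+O(\ell^2).$$

**Proof.** (a) If $x'\in[x_s,x_s+\varepsilon/2]$, then $x'+1\in[z,z+\varepsilon]$. Let $j=\lceil2/\varepsilon\rceil$, so that $\varepsilon/4\le1/j\le\varepsilon/2$. If $x'\in[x_s-\varepsilon/2,x_s]$, then $x'+1-1/j\in[z-\varepsilon,z]$. Now use Lemma 1.

(b) Apply Lemma 3 to $d_2,\ldots,d_s$, and let $Y$ consist of the side parts whose shares occur in one of the two resulting multisets. Approximate $x_1$ and the members of $Y$ from the appropriate side. Lemmas 2 and 1 give the bound. $\Box$

**Lemma 5.** *Let $L,n\ge1$ be integers and $z\in\mathcal B\cap[0,n]$. Put $z_0=z$, and let $z_{k+1}$ be the principal part of $z_k$ as long as $z_k\neq0$. Let $Z\subseteq\mathcal B$ contain $0$, and suppose that $C(y,2^{-L})\le E$ for all $y\in Z$. Then*
$$C(z,2^{-L})\le E+O(L^3+n)+\sum_{(k,x)\in P}C(x,2^{-L-1}).$$
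*Here $P$ is a set of $O(L^2)$ pairs $(k,x)$ in which $z_k\notin Z$ and $x$ is a side part of $z_k$. The shares $x+1-z_k$ of these pairs add up to at most $n$.*

**Proof.** Apply Lemma 4 to $z_0,z_1,\ldots$ in turn, with $\varepsilon=(9/8)^k2^{-L}$ at step $k$. Stop when $z_k\in Z$, when $\varepsilon\ge1$, or after using case (a). There are at most $6L$ steps, since $(9/8)^6>2$. This gives the inequality.

The shares of the side parts of $z_k$ add up to $z_k-z_{k+1}$. Summing over $k$ gives the last claim. $\Box$

Take $Z=\{0\}$ and apply Lemma 5 recursively. Each level lowers the numbers by at least $1/2$, so there are at most $2n$ levels. We obtain:

**Corollary 1.** *There is an integer constant $\kappa_0$ such that $C(z,2^{-L})\le(L+n)^{\kappa_0n}$ for all integers $L,n\ge1$ and all $z\in\mathcal B\cap[0,n]$.*

### 3.3 Adjustable elements

**Definition 1.** An element $y\in\mathcal B$ is *$N$-adjustable* if $\|y\|\le N$ and there is a positive integer $Q\le2^N$ such that, for every integer $j\ge1$,
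$$y-\frac1{Qj}\in\mathcal B\qquad\text{and}\qquad\Big\|y-\frac1{Qj}\Big\|\le N(1+\log j).$$

Every element either has a short description or lies just below an adjustable element.

**Lemma 6.** *There is an integer constant $\kappa\ge1$ such that the following holds for $N_i=2^{\kappa i^2}$ and all integers $i\ge1$. If $x\in\mathcal B\cap[0,i]$ and $\|x\|>N_i$, then $[x,x+2^{-i}]$ contains an $N_i$-adjustable element.*

**Proof.** We use trees in which some vertices are *marked*. A marked vertex has one child. Its value is the value of the child plus $1-t$, where $t\in[0,1]$ is a parameter. Other vertices are evaluated as usual.

For $z\in\mathcal B$ and $\varepsilon>0$, define such a tree $T(z,\varepsilon)$ by the first clause that applies. Here $x_1,\ldots,x_s$ are the parts of $z$.

1. If $z=0$ or $\varepsilon\ge1$, take a path of $\lceil z\rceil$ marked vertices above a leaf.
2. If $d_s\le\varepsilon/4$, take a marked root above $T(x_s,\varepsilon/2)$.
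3. Otherwise, take an unmarked root above $T(x_1,9\varepsilon/8),T(x_2,\varepsilon/2),\ldots,T(x_s,\varepsilon/2)$.

By induction and Lemma 2(a), the value at $t=0$ lies in $[z,z+\varepsilon]$. By induction and monotonicity, the value at $t=1$ is at most $z$.

Let $T(x,2^{-i})$ have $R$ vertices and value $\varphi(t)$. A branch of the recursion passes to a side part at most $2i$ times, so $\varepsilon$ never falls below $2^{-3i}$. It therefore passes to a principal part $O(i)$ times. In clause 3 we have $s<4/\varepsilon$. Thus the depth is $O(i)$, the degrees are $2^{O(i)}$, and $R\le2^{O(i^2)}$.

Put $y=\varphi(0)$. By Lemma 1, $y\in\mathcal B$ and $\|y\|\le4R$. For large $\kappa$ this implies $y\ne x$, and hence $y>x\ge\varphi(1)$.

Let $D=R!$. Expanding (1) at every vertex writes $\varphi$ as a maximum of finitely many functions $\alpha-\beta t$ with $0\le\beta\le R$. All coefficients are multiples of $1/D$, because the product of the factorials of the degrees divides $R!$. Among the functions with $\alpha=y$, take the one with the least $\beta$. Then $\beta>0$, since $\varphi(1)<y$. Every function with $\alpha\ne y$ has $\alpha\le y-1/D$. Therefore
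$$\varphi(t)=y-\beta t\qquad\text{for }0\le t\le\frac1{RD}.$$

Let $Q=RD^2$ and $t=1/(\beta Qj)$. The number $1/t$ is an integer between $RD$ and $(RD)^2j$. So each marked vertex can be realized by an edge of multiplicity $1/t$. This gives a description of $y-1/(Qj)$ of length at most $R(1+2\log(RD)+\log j)$. All bounds in Definition 1 hold if $\kappa$ is large enough. $\Box$

### 3.4 Direct approximation

The next lemma uses many adjustable elements to correct an error. As in the greedy algorithm for Egyptian fractions, each correction multiplies the number of correct digits by a constant. So $O(\log L)$ corrections give $L$ digits.

**Lemma 7.** *There is a constant $n_0$ with the following property. Let $n\ge n_0$ and $L\ge2^{2^n}$ be integers, and let $r=\lceil\log\log L\rceil+5$. Suppose that $z\in\mathcal B\cap(n-1,n]$ has a side part $x$ with share at most $2^{-r}$ and with $\|x\|>N_r$. Then $C(z,2^{-L})\le L^3$.*

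**Proof.** Put $\varepsilon=2^{-L}$. All shares in this proof are taken at $z$. We choose $n_0$ large enough for the estimates below. In particular, $N_r\le L$.

For each $i$ with $n\le i\le r$, Lemma 6 gives an $N_i$-adjustable $y_i\in[x,x+2^{-i}]$, with an associated integer $Q_i$. Its share $e_i$ lies in $(0,2^{1-i}]$. If some $e_i\le\varepsilon/2$, then $y_i+1$ and $y_i+1-\varepsilon/2$ are the required approximations. So assume that all $e_i>\varepsilon/2$.

Fix $\sigma\in\{1-\varepsilon,1\}$. We construct a list of elements of $\mathcal B$ with positive shares whose total lies in $[\sigma,\sigma+\varepsilon]$. By (2), applying $G$ to the two lists gives the two approximations.

*Bundles.* An *$i$-bundle* consists of $M_i=\lfloor2^{1-i}/e_i\rfloor$ copies of $y_i$. We have $1\le M_i\le2^L$, and the total share of the bundle lies in $(2^{-i},2^{1-i}]$. Take $2\kappa(2i+1)$ $i$-bundles for each $n\le i<r$, and $2\lceil\log L\rceil$ $r$-bundles. Their total share $\sigma_0$ satisfies
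$$\sigma_0\le\sum_{i\ge n_0}2\kappa(2i+1)2^{1-i}+\frac{2\lceil\log L\rceil}{16\log L}\le\frac12 .$$

*One more element.* The number $v=z-1+\sigma-\sigma_0$ lies in $(n-2,n]$ and has positive share. By Fact 2, the interval $[v,v+2^{-2N_n-1}]$ meets $\mathcal B$. By Corollary 1, there is then $u\in\mathcal B\cap[v,v+2^{-2N_n}]$ with
$$\|u\|\le(2N_n+n+2)^{\kappa_0(n+1)}=2^{O(n^3)}\le L.$$
Add $u$ to the list. Let the *excess* $\rho$ be the total share minus $\sigma$. At this point $0\le\rho\le2^{-2N_n}$.

*Corrections.* Process the bundles in increasing order of $i$, and stop as soon as $\rho\le\varepsilon$. Suppose we reach an $i$-bundle with $\varepsilon<\rho\le2^{-2N_i}$. Put
$$\mu=M_i/Q_i\ge2^{-N_i},\qquad j=\lceil\mu/\rho\rceil\le2^{2L}.$$
Replace every element of the bundle by $y_i-1/(Q_ij)$. The share of the bundle falls by $\mu/j\le\rho<2^{-i}$, so it stays positive. The new excess satisfies
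$$0\le\rho-\mu/j\le\rho^2/\mu\le\rho^{3/2}.$$

Two corrections thus at least square the bound on the excess. Since $N_{i+1}=2^{\kappa(2i+1)}N_i$, the $i$-bundles with $i<r$ bring it down to $2^{-2N_{i+1}}$, as the next stage requires. The $r$-bundles bring it down to $2^{-2N_rL}\le\varepsilon$.

There are $O(r^2+\log L)=O(\log L)$ bundles. Each contributes $O(N_rL)$ to the length of the description, and $u$ contributes at most $L+1$. The total is at most $L^3$. $\Box$

### 3.5 Short descriptions and the decision algorithm

**Theorem 1.** *There is a constant $c$ such that, for all sufficiently large integers $L$ and all $z\in\mathcal B$ with $z\le\lfloor\log\log L\rfloor$,*
$$C(z,2^{-L})\le L^c.$$

**Proof.** Let $n=\lfloor\log\log L\rfloor$. For $0\le t\le2n$, put
$$S_t=\sup\{C(z,2^{-L-t}):z\in\mathcal B,\ z\le n-t/2\}.$$
Then $S_{2n}=0$. Fix $t<2n$, and put $L'=L+t\le2L$ and $r=\lceil\log\log L'\rceil+5$.

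Let $Z$ consist of those $y\in\mathcal B\cap[0,n]$ which are at most $n_0$, or which have a side part $x$ with share at most $2^{-r}$ and $\|x\|>N_r$. By Corollary 1 and Lemma 7, $C(y,2^{-L'})\le L^{O(1)}$ for all $y\in Z$.

Apply Lemma 5 with $L'$ and this $Z$ to any $z\le n-t/2$. There are two kinds of pairs $(k,x)\in P$.

- The share is at most $2^{-r}$. Since $z_k\notin Z$, the pair contributes at most $\|x\|\le N_r\le L$.
- The share exceeds $2^{-r}$. There are at most $n2^r=O(\log^2L)$ such pairs, and each contributes at most $S_{t+1}$.

Hence $S_t\le L^{O(1)}+O(\log^2L)\,S_{t+1}$. After $2n$ steps,
$$S_0\le L^{O(1)}\,2^{O((\log\log L)^2)}\le L^{O(1)}.\qquad\Box$$

**Theorem 2.** *Given rationals $0<p<q\le1$ in binary, deciding whether $\mathrm{PFIN}\langle p\rangle=\mathrm{PFIN}\langle q\rangle$ is in coNP.*

**Proof.** Put $a=1/q-1$ and $b=1/p-1$. By Fact 1, the classes differ iff $\mathcal B$ meets $(a,b]$. Choose $L$, linear in the input length and above a suitable constant, with $2^{-L}<(b-a)/2$. Put $n=\lfloor\log\log L\rfloor$.

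Suppose $b>n$. Since $F_{\epsilon_0}(n-8)\ge2^L$, Fact 2 shows that $[b-2^{-L},b]$ meets $\mathcal B$. So the classes differ.

Suppose $b\le n$. Guess a description of length at most $L^c$, and check by Lemma 1 that its value lies in $(a,b]$. If there is any $z\in\mathcal B\cap(a,b]$, then one of $[z-2^{-L},z]$ and $[z,z+2^{-L}]$ is contained in $(a,b]$. By Theorem 1, some guess then succeeds. $\Box$

## 4 Hardness

We first describe the hierarchy above $2/5$, which corresponds to $\mathcal B\cap[0,3/2)$. Then we encode the subset sum problem in it. Throughout this section, $1/\infty=0$.

### 4.1 The hierarchy above 2/5

We begin with the known part [9, 12]:
$$\mathcal B\cap[0,1]=\{1-1/a:a=1,2,\ldots,\infty\}.\tag{3}$$
These numbers lie in $\mathcal B$ by Lemma 1. Conversely, the parts of $z\in\mathcal B\cap(0,1)$ satisfy $\sum x_i+s(1-z)=1$. By induction each nonzero part is at least $1/2$, so all side parts vanish. If $x_1=1-1/a$, then $z=1-1/(as)$.

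Let $U=\{u\in(0,1/2):3/2-u\in\mathcal B\}$. Call a number *regular* if it has the form
$$\frac1j\Big(\frac1a+\frac1b\Big),\qquad a,b\in\{2,3,\ldots,\infty\},\quad j\in\{2,3,\ldots\}.$$

**Theorem 3.** *Every regular number in $(0,1/2)$ belongs to $U$. There is a finite set $\mathcal C$ of rationals in $(0,1]$ such that every other element of $U$ has the form $c/j$, with $c\in\mathcal C$ and $j$ a positive integer.*

**Proof.** For the first claim, apply $G$ to $1-1/a$, $1-1/b$ and $j-2$ copies of $1/2$.

Now let $u\in U$. The parts $x_i$ of $3/2-u$ are positive, hence at least $1/2$. Put $e_i=x_i-1/2$. The shares are $e_i+u$, so
$$u=\rho/s,\qquad\text{where }\rho=1-\sum e_i>0.$$
By (3), each nonzero $e_i$ is of one of two kinds. It is *small* if it equals $1/2-1/a$ with $3\le a\le\infty$. It is *large* if it equals $1-u'$ with $u'\in U$. Small terms are at least $1/6$. Large terms exceed $1/2$, so there is at most one. There are four cases.

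1. There is no large term and there are at most two small ones. Then $u$ is regular.
2. There is a large term and no small one. Then $u=u'/s$.
3. There is no large term and there are $h\in\{3,4,5\}$ small ones. Then $\rho\le1/2$ and $u\le1/6$.
4. There is a large term and there are small terms, with sum $\sigma\ge1/6$. Then $\rho=u'-\sigma<1/3$ and $u<1/6$.

Both forms in the theorem are preserved under division by an integer. Thus cases 1 and 2 show by induction that all elements of $U$ above $1/6$ are regular. It also suffices to prove that, in cases 3 and 4, all but finitely many values of $\rho$ have the form $1/a+1/b$ with $2\le a,b\le\infty$.

*Case 3.* Here $\rho=\sum_{i\le h}1/a_i-(h-2)/2$, with $3\le a_1\le\cdots\le a_h$. Put $\rho_0=\rho-1/a_h$.

If $\rho_0\ge0$, then $(a_1,\ldots,a_{h-1})$ is one of
$$(3,3),\ (3,4),\ (3,5),\ (3,6),\ (4,4),\ (3,3,3).$$
So $\rho_0\in\{\frac16,\frac1{12},\frac1{30},0\}$, and $\rho$ has the required form.

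If $\rho_0<0$, then for every $i\le h$,
$$0<\frac{h-2}2-\sum_{l<i}\frac1{a_l}<\frac h{a_i}.$$
This bounds each $a_i$ in terms of the preceding ones, leaving finitely many possibilities.

*Case 4.* We have $u'>\sigma\ge1/6$, so $u'$ is regular. Since $u'<1/2$, it follows that $u'\le5/12$. Every small term therefore has $a<12$, and $\sigma$ has finitely many possible values.

Write $u'=(1/a+1/b)/j$ with $a\le b$. Then $aj<12$, and $aj\ge8$ forces $bj<24$. So, with finitely many exceptions, $u'=\lambda+1/M$, where $\lambda\in\{1/4,1/6\}$ and $4\le M\le\infty$.

If $\sigma>\lambda$, the condition $\rho>0$ bounds $M$. If $\sigma\le\lambda$, then $\sigma\in\{1/6,1/4\}$, and $\rho$ equals $1/M$ or $1/12+1/M$. $\Box$

**Lemma 8.** *Let $u=m/n\in(0,1/2)$ be in lowest terms, with $m$ larger than a suitable constant. Then $U$ meets $[u,u+1/(4n^4))$ iff $u$ is regular.*

**Proof.** The numbers $c/j$ with $c\in\mathcal C$ have bounded numerators. So $u\in U$ iff $u$ is regular. It remains to show that $u'-u\ge1/(4n^4)$ for every $u'\in U$ above $u$.

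If $u'=c/j$, then $j<n$. So $u'-u$ has denominator $O(n^2)$, which suffices.

Otherwise, $u'=1/x+1/y$ with $x\le y\le\infty$, and $x<2n$. Since $m>1$, we have $|u-1/x|\ge1/(2n^2)$. If $1/x>u$, we are done. If $1/x<u$, then $y<2n^2$, and $u'-u\ge1/(nxy)\ge1/(4n^4)$. $\Box$

### 4.2 The reduction

A *zero-error randomized reduction* runs in expected polynomial time and always produces an instance with the correct answer. We use randomness only to find primes in given residue classes. This way of proving divisibility problems hard goes back to Adleman and Manders [1].

**Fact 3** ([5]; see also [18, Section 3.1]). *Let $m=3^k$. As $k\to\infty$, uniformly in $a$ not divisible by $3$, the number of primes up to $m^3$ congruent to $a$ modulo $m$ is $(1+o(1))\,m^3/(\phi(m)\ln m^3)$.*

**Theorem 4.** *Fix $\theta>0$. Deciding whether $\mathrm{PFIN}\langle p\rangle=\mathrm{PFIN}\langle q\rangle$ is*

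*(a) solvable in polynomial time for $p,q\ge2/5+\theta$;*

*(b) coNP-hard under zero-error randomized reductions for $p,q\in(2/5,2/5+\theta)$.*

**Proof.** (a) In this range, $u=5/2-1/p$ is bounded away from $0$. This bounds $j$ in Theorem 3, as well as the smaller of $a$ and $b$. So the relevant part of $\mathcal B$ consists of finitely many points and finitely many sequences $\alpha-\beta/b$, with fixed rational $\alpha,\beta$. Whether such a sequence meets an interval is decided by division and rounding.

(b) *A signed subset sum problem.* Given positive integers $a_1,\ldots,a_r,b$, it is NP-hard to decide whether
$$\sum_i e_ia_i=b\quad\text{for some }e_i\in\{-1,0,1\}.\tag{4}$$
Indeed, take a subset sum instance with positive items $c_i$ and target $c$, and let $M>c+\sum c_i$. Use the pairs of items $c_i+5^iM$ and $5^iM$, and the target $c+M\sum_i5^i$. In any solution, the multiples of $M$ must balance separately. Base $5$ expansions with digits $-2,\ldots,2$ are unique, so the coefficients of each pair add up to $1$. They are therefore $(1,0)$ or $(0,1)$, and solutions correspond to subsets with sum $c$.

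*The construction.* Choose $m=3^k$, above a suitable constant and of polynomial length, with $3^{k-1}>b+\sum a_i$. Find distinct primes $\pi_0,\ldots,\pi_r\in(4m,m^3]$ with
$$\pi_0\equiv-4^b,\qquad\pi_i\equiv4^{a_i}\pmod m\quad(1\le i\le r).$$
By Fact 3 and deterministic primality testing [2], sampling finds them in expected polynomial time. Put
$$n=\pi_0\cdots\pi_r,\qquad u=\frac mn,\qquad p=\frac1{5/2-u},\qquad q=\frac1{5/2-u-1/(4n^4)}.$$
Since $u<1/(16m)$, both $p$ and $q$ lie in $(2/5,2/5+\theta)$. By Fact 1 and Lemma 8, the two classes differ iff $u$ is regular.

*Correctness.* We show that regularity of $u$ and solvability of (4) are both equivalent to the condition
$$m\mid d+d'\quad\text{for some coprime positive divisors }d,d'\text{ of }n.\tag{5}$$

Suppose $u$ is regular. As $m>1$, we can write $u=1/(gd)+1/(gd')$ with positive integers $g,d,d'$ and $\gcd(d,d')=1$. Then $mgdd'=n(d+d')$. Since $\gcd(dd',d+d')=\gcd(m,n)=1$, condition (5) follows.

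Conversely, let $d+d'=hm$ as in (5). The numbers $d,d',m$ are odd, so $h$ is even. One of $d,d'$ exceeds $1$, hence exceeds $4m$, so $h>4$. Then
$$u=\frac12\Big(\frac1{hn/(2d)}+\frac1{hn/(2d')}\Big)$$
is regular.

Finally, (5) says that $\prod_{i=0}^r\pi_i^{e_i}\equiv-1\pmod m$ for some $e_i\in\{-1,0,1\}$. Modulo $m$, the number $4$ has order $3^{k-1}$, and $-1$ is not one of its powers. So the congruence holds iff $e_0=\pm1$ and $e_0b+\sum_{i\ge1}e_ia_i=0$. Such exponents exist iff (4) is solvable. $\Box$

**Corollary 2.** *The equivalence problem for PFIN probabilities is in BPP iff $\mathrm{NP}\subseteq\mathrm{BPP}$. It is in NP iff $\mathrm{NP}=\mathrm{coNP}$.*

**Proof.** Combine Theorems 2 and 4. For the second claim, note that a nondeterministic machine can guess the primes in the reduction. $\Box$

## 5 Density of the hierarchy

For an integer $w\ge0$, let $\delta(w)\le1/2$ be the distance from $w$ to the next larger element of $\mathcal B$. By Fact 2, $\delta(w)\le1/F_{\epsilon_0}(w-7)$ for $w\ge8$.

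We now bound $\delta(w)$ from below. If it were too small, Corollary 1 would produce a long decreasing sequence of elements with slowly growing descriptions. We bound such sequences by the method of residuals for Higman's ordering, as used by Schmitz and Schnoebelen [17].

A *type* is a finite formal sum of finite formal products of terms $X^*$, where each $X$ is a previously constructed type. Types denote ordered sets:

- A sum is a disjoint union, with different summands incomparable. The empty sum is empty.
- A product is ordered componentwise. The empty product is a point.
- $X^*$ is the set of words over $X$. A word is below another if it is letterwise below a subsequence of it.

The *size* of a type is the number of its summands and factors at all depths. For an element $x$, let $|x|$ be the greatest length of a word occurring in $x$ at any depth. Put
$$o\Big(\sum_i\prod_jX_{ij}^*\Big)=\bigoplus_i\omega^{\bigoplus_j\omega^{o(X_{ij})}}.$$
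The *coefficients* of an ordinal are those in its Cantor normal form, including the ones inside exponents. The coefficients of $o(X)$ are at most the size of $X$.

**Lemma 9.** *For every type $X$ and $x\in X$, there are a type $X/x$ with $o(X/x)<o(X)$ and a map $\psi:\{y\in X:x\not\le y\}\to X/x$ such that*
$$|\psi(y)|\le|y|,\qquad\psi(y)\le\psi(y')\Rightarrow y\le y'.$$
*The size of $X/x$ is bounded by a fixed primitive recursive function of $|x|$ and the size of $X$.*

**Proof.** Use induction on the depth of $X$. First consider a factor $Y^*$ and a word $a_1\cdots a_k$ in it. Greedy matching decomposes any word not above it as $u_1b_1u_2\cdots b_{l-1}u_l$. Here $1\le l\le k$, the $b_i$ are letters, and no letter of $u_i$ is above $a_i$. By induction, such words map as required into
$$\sum_{l=1}^k(Y/a_1)^*\times Y\times(Y/a_2)^*\times\cdots\times Y\times(Y/a_l)^*.$$
After distributing, this is a sum of products of terms $Z^*$ with $o(Z)<o(Y)$.

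Now let $x$ lie in the summand $\prod_jY_j^*$. An element of this summand that is not above $x$ fails in some coordinate $j$. Replace the summand by the sum, over $j$, of the products in which the $j$-th factor is replaced as above. Then distribute. Every new summand has a smaller exponent than the old one, so $o$ decreases. The construction is a recursion on depth with elementary operations at each level, which gives the size bound. $\Box$

We also need a standard property of the functions $F_\alpha$ (compare [15]).

**Lemma 10.** *Let $\beta<\alpha<\epsilon_0$, and let $x\ge2$ exceed all coefficients of $\beta$. Then $F_\alpha(x)\ge F_\beta(F_\beta(x))$.*

**Proof.** Comparing normal forms shows that $\beta<\lambda[x]$ for every limit $\lambda>\beta$. Descend from $\alpha$ by the steps $\gamma+1\mapsto\gamma$ and $\lambda\mapsto\lambda[x]$. This descent reaches $\beta+1$, and no step increases the value at $x$. Thus $F_\alpha(x)\ge F_{\beta+1}(x)\ge F_\beta(F_\beta(x))$. $\Box$

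**Lemma 11.** *For every primitive recursive function $g$ and all sufficiently large $n$,*
$$g\big(n+\lceil1/\delta(n-1)\rceil\big)\le F_{\epsilon_0}(9n).$$

**Proof.** *Coding trees.* Let $X_0$ be a point and $X_{h+1}=(X_h^*)^*$. Then $X_h$ has size $4h+1$, and $o(X_h)=\omega_{4h}$. Define $v_h:X_h\to\mathcal B$ as follows. The map $v_0$ is zero, and $v_{h+1}$ is zero on the empty word. If the last letter of $x$ is $u_1\cdots u_l\in X_h^*$ and $x^-$ is the rest of $x$, put
$$v_{h+1}(x)=G\big(v_{h+1}(x^-),v_h(u_1),\ldots,v_h(u_l)\big).$$
These maps are monotone, by the properties of $G$ listed after (1).

If $W(T)\le h/2$, then $W(T)=v_h(x)$ for some $x$ with $|x|$ at most the number of vertices of $T$. To see this, walk from the root to a leaf, always taking a child of greatest value. The subtrees hanging off this path have values at most $(h-1)/2$, so induction on $h$ applies.

*A decreasing sequence.* Put $w=n-1$ and $\delta=\delta(w)$. Define
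$$L_0=1,\qquad s_i=(L_i+n)^{\kappa_0n},\qquad L_{i+1}=s_i+2.$$
By Corollary 1, there is $y_i\in\mathcal B\cap[w+\delta,w+\delta+2^{-L_i}]$ with $\|y_i\|\le s_i$. By Lemma 1, $y_i\ge w+2^{-s_i}$.

Let $\ell$ be least with $\delta>2^{-L_{\ell+1}}$. For $i<\ell$ we have $y_{i+1}\le w+2^{1-L_{i+1}}<y_i$. So $n\ge y_0>\cdots>y_\ell$. Choose codes $x_i\in X_{2n}$ of these numbers with $|x_i|\le2^{s_i}$. By monotonicity, $x_i\not\le x_j$ whenever $i<j\le\ell$.

*Its length.* Put $Y_0=X_{2n}$. For $i\le\ell$, obtain $Y_{i+1}$ by applying Lemma 9 to the image of $x_i$ in $Y_i$. The ordinals $\alpha_i=\omega+o(Y_i)$ decrease strictly, and $\alpha_0=\omega_{8n}$.

Let $t_0=9n$ and $t_{i+1}=F_{\alpha_i}(t_i)$. By Lemma 10, $t_{i+1}\ge F_\omega(t_i)$. We claim that
$$L_i+\operatorname{size}(Y_i)+1<t_i\qquad(0\le i\le\ell+1).$$
This holds for $i=0$. If it holds for $i$, then the left side for $i+1$ is bounded by a fixed primitive recursive function of $t_i$. For large $n$ this is less than $F_\omega(t_i)$, which proves the claim.

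In particular, $t_i$ exceeds the coefficients of $\alpha_i$. Lemma 10 now gives
$$F_{\epsilon_0}(9n)=F_{\omega_{9n}}(t_0)\ge F_{\alpha_0}(t_1)\ge\cdots\ge F_{\alpha_{\ell+1}}(t_{\ell+2})\ge F_\omega(t_{\ell+1}).$$
Since $n\le t_{\ell+1}$ and $1/\delta<2^{t_{\ell+1}}$, the lemma follows. $\Box$

**Theorem 5.** *For all sufficiently large $n$, the longest interval in $[\frac1{n+1},\frac1n]$ that misses $\mathcal A$ has length between $1/F_{\epsilon_0}(9n)$ and $1/F_{\epsilon_0}(n-8)$.*

**Proof.** On $[n-1,n]$, the map $z\mapsto1/(1+z)$ multiplies lengths by a factor between $(n+1)^{-2}$ and $1$. Apply Lemma 11 and Fact 2. $\Box$

## 6 Probabilistic versus team learning

Let $K(n)$ be the least $k$ with $\mathrm{PFIN}\langle1/n\rangle=[k,nk]\mathrm{PFIN}$. We first express the power of teams in terms of trees, and then estimate $K(n)$.

### 6.1 Teams and rounded values

Define $W_k(T)$ in the same way as $W(T)$, but round up to a multiple of $1/k$ at every vertex. Then $W(T)=\min_kW_k(T)$.

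An *integer $(k,N)$-labeling* of $T$ assigns nonnegative integers $\nu_1(v),\nu_2(v)$ to each vertex $v$. Writing $M_v=\nu_1(v)+\nu_2(v)$, we require that:

- $M_v\ge k$ for all $v$, and $\nu_2$ vanishes at the root;
- the $\nu_2$-labels of the children of $v$ add up to at most $M_v$;
- the $\nu_1$-labels on each branch add up to at most $N$.

**Fact 4** (Kummer [16]; see [3, Section 3.4]). *For every tree $T$ there is a set of functions $S_T$ such that $S_T\in[k,N]\mathrm{PFIN}$ iff $T$ has an integer $(k,N)$-labeling.*

In [3], the "only if" direction is written for a probabilistic machine, and the labels are probabilities of events. For a machine that picks one of $N$ team members at random, they are multiples of $1/N$. This gives the form above.

The next lemma restates Kummer's tree method for comparing Popperian teams in terms of $W_k$. We include a proof.

**Lemma 12.** *Let $mw$ and $kw'$ be nonnegative integers. Then $[m,m(1+w)]\mathrm{PFIN}\subseteq[k,k(1+w')]\mathrm{PFIN}$ iff every tree with $W_m(T)\le w$ has $W_k(T)\le w'$.*

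**Proof.** *Necessity.* By Fact 4, it suffices to show that $T$ has an integer $(k,N)$-labeling iff $k(1+W_k(T))\le N$. Write $V_v$ for $kW_k$ of the subtree at $v$.

Suppose the inequality holds. For a child $i$ of $v$, put $\nu_2(i)=(V_i+k-V_v)_+$, and put $\nu_1=k-\nu_2$ everywhere. Then $\nu_1(i)\le V_v-V_i$, and all conditions hold.

Conversely, take a labeling. Let $R_v$ be the greatest sum of $\nu_1$-labels on a path down from $v$, excluding $v$. We show by induction that $V_v\le R_v+M_v-k$. This is clear at a leaf. For each child $i$ of $v$,
$$R_v\ge\nu_1(i)+R_i\ge V_i+k-\nu_2(i).$$
Hence $\sum_i(V_i+k-R_v)_+\le M_v$. Increasing $R_v$ by $M_v-k$ brings this sum down to at most $k$, which completes the induction. At the root, $R_v+M_v\le N$.

*Sufficiency.* For multiples $g$ of $1/m$ in $[0,w]$, let
$$\Phi(g)=\max\{W_k(T):W_m(T)\le g\}\le w'.$$
For multiples $q$ of $1/m$ in $[0,1)$, put $h_g(q)=(\Phi(g-1+q)+1-\Phi(g))_+$. If $g-1+q<0$, put $h_g(q)=0$.

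If $\sum q_i\le1$, then $\sum h_g(q_i)\le1$. Indeed, join trees attaining the values $\Phi(g-1+q_i)$ under a new root. The result has $W_m\le g$, and hence $W_k\le\Phi(g)$. In particular, $h_g(0)=0$.

For $q<1$, let $h_g^*(q)$ be the maximum of $\sum h_g(q_i)$ subject to $\sum q_i\le q$. Put $h_g^*(1)=1$. Then $h_g^*$ is superadditive.

The new team simulates the old one in rounds. A round with parameter $g$ starts at an input segment $\sigma$, in the following situation.

- There are $m$ *tracked* old conjectures consistent with $\sigma$. At most $mg$ other old machines are silent or have a conjecture consistent with $\sigma$.
- There are $k$ *active* new programs, defined so far exactly on $\sigma$ and agreeing with it. At least $k\Phi(g)$ new machines are silent.

The first round has $g=w$. It starts when $m$ old conjectures are first consistent with the input.

During a round, the active programs copy the tracked conjectures value by value. When these split into groups, each group of $qm$ conjectures is followed by $kh_g^*(q)$ programs. Superadditivity makes this possible. Surplus programs are completed with zeros.

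The round ends at the first extension of $\sigma$ with which at least $m$ issued old conjectures are consistent, but only $qm<m$ tracked ones. We then track these $qm$ conjectures and $(1-q)m$ other consistent ones. The $kh_g^*(q)$ followers stay active, and $k(1-h_g^*(q))$ silent machines issue new active programs. At least
$$k(\Phi(g)-1+h_g(q))\ge k\Phi(g-1+q)$$
machines remain silent. So a round with parameter $g-1+q<g$ can start.

All old conjectures are total. Hence the state of the simulation is computable from the input segment, and each new program can run the simulation on its own values. The new programs are total. If the old team learns $f$, then in the last round on $f$ all tracked conjectures compute $f$, since otherwise that round would end. The $k$ active programs then compute $f$ too. $\Box$

By Fact 1, $\mathrm{PFIN}\langle1/n\rangle$ is the union of the classes $[m,nm]\mathrm{PFIN}$. Lemma 12 therefore gives
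$$\mathrm{PFIN}\langle1/n\rangle\subseteq[k,k(1+w')]\mathrm{PFIN}\iff\forall T\,\big(W(T)\le n-1\Rightarrow W_k(T)\le w'\big).\tag{6}$$

### 6.2 The size of the team

A small loss in the success ratio makes the simulation cheap.

**Theorem 6.** *For all $T$ and $k$, we have $W_k(T)\le(1+1/k)W(T)$. Consequently, for all $n,k\ge1$,*
$$\mathrm{PFIN}\langle1/n\rangle\subseteq[k,nk+n-1]\mathrm{PFIN}.$$

**Proof.** Use induction on $T$. Let a set $I$ of size $s$ attain the maximum in (1) for the numbers $W_k(T_i)$. That maximum is a multiple of $1/(sk)$, so rounding adds at most $(1-1/s)/k$. Therefore
$$W_k(T)\le\Big(1+\frac1k\Big)\Big(\frac1s\sum_{i\in I}W(T_i)+1-\frac1s\Big)\le\Big(1+\frac1k\Big)W(T).$$
The inclusion follows from (6). $\Box$

Without the $n-1$ extra machines, the cost is entirely different.

**Theorem 7.** *For all sufficiently large $n$,*
$$F_{\epsilon_0}(n-9)\le K(n)\le F_{\epsilon_0}(9n).$$
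*The lower bound holds for every $n\ge10$.*

**Proof.** *Lower bound.* Let $s=F_{\epsilon_0}(n-9)$. By Fact 2, there is a tree $T_0$ with $n-2<W(T_0)\le n-2+1/s$. Let $T$ consist of a root above $s$ copies of $T_0$. Their shares at $n-1$ add up to at most $1$, so $W(T)\le n-1$.

On the other hand, $W_k(T_0)\ge n-2+1/k$. If $k<s$, the shares of the rounded values add up to more than $1$, so $W_k(T)>n-1$. By (6), $K(n)\ge s$.

*Upper bound.* Put $w=n-1$ and $m=\lfloor w/\delta(w)\rfloor+1$. Let $\Gamma$ be the set of multiples of $1/m$ in $[0,w+w/m]$. Since $w/m<\delta(w)$, Theorem 6 shows that
$$W(T)\le w\iff W_m(T)\in\Gamma.$$

Consider the following linear constraints on unknowns $\lambda_g$, for $g\in\Gamma$.

1. $0\le\lambda_g\le w$.
2. $\lambda_{g'}\le\lambda_g-1$ whenever $g'\le g-1$.
3. $\sum_{i=1}^s(\lambda_{g_i}+1-\lambda_g)\le1$ whenever all $g_i>g-1$ and $\sum_{i=1}^s(g_i+1-g)\le1$.

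In constraint 3 we have $s\le m$, so the system is finite. It is satisfied by
$$\lambda_g=\sup\{W(T):W_m(T)\le g\}.$$
For constraint 2, join arbitrarily many copies of a tree with $W_m\le g'$ under a root. For constraint 3, join trees with $W_m\le g_i$. In both cases the resulting tree has $W_m\le g$.

Now let $\lambda$ be a vertex of this nonempty polytope. The constraints have integer data, and each row of the coefficient matrix has norm at most $2m$. By Cramer's rule and Hadamard's inequality, the $\lambda_g$ have a common denominator $k\le(2m)^{|\Gamma|}$.

We claim that $W_k(T)\le\lambda_g$ whenever $g=W_m(T)\in\Gamma$. This is clear for a leaf. Otherwise, put $g_i=W_m(T_i)$. By induction,
$$\sum_i(W_k(T_i)+1-\lambda_g)_+\le\sum_i(\lambda_{g_i}+1-\lambda_g)_+\le1.$$
For the last inequality, constraint 2 shows that every positive term has $g_i>g-1$, and constraint 3 applies to these terms. Since $\lambda_g$ is a multiple of $1/k$, the claim follows.

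Thus $W(T)\le w$ implies $W_k(T)\le w$. By (6),
$$K(n)\le(2m)^{w(m+1)+1}.$$
Lemma 11 bounds this by $F_{\epsilon_0}(9n)$ for large $n$. $\Box$

By (6), the sentence in the next corollary is the combinatorial form of the statement that each success probability $1/n$ is matched by a team with the same success ratio.

**Corollary 3.** *The following sentence is true but not provable in Peano arithmetic: for every $n\ge1$ there is $k\ge1$ such that every tree with $W(T)\le n-1$ has $W_k(T)\le n-1$.*

**Proof.** The sentence is true by Fact 1 and (6), and the least witness is $K(n)$.

We show that only small trees need to be checked. Let $g\ge-1/k$ be a multiple of $1/k$, and suppose $W_k(T)>g$. We claim that there is a tree $T'$ with $W_k(T')>g$ and $W(T')\le W(T)$, of depth at most $kg+1$ and with at most $k+1$ children at each vertex.

For $g=-1/k$, take a leaf. Otherwise, pass to a minimal subtree with $W_k>g$. Its children have rounded values at most $g$, and their positive shares at $g$ add up to more than $1$. Each of these shares is at least $1/k$, so some $k+1$ or fewer already add up to more than $1$. Keep these children $T_i$, and apply induction to each with $W_k(T_i)-1/k$ in place of $g$. This proves the claim.

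So restricting the sentence to trees of depth at most $kn$ and degree at most $k+1$ does not change its least witness. The restricted sentence is $\Pi_2$ and follows logically from the original one. If Peano arithmetic proved it, then $n\mapsto K(n+9)$ would be a provably total recursive function. This is impossible, since $K(n+9)\ge F_{\epsilon_0}(n)$. $\Box$

## 7 Conclusion

The order type $\epsilon_0$ does not govern the difficulty of comparing two PFIN probabilities. Every separation has a certificate of polynomial length, and the problem is already as hard as it can be just above $2/5$. Its hardness there comes from divisibility, which helps to explain why the explicit descriptions of the hierarchy stopped at $3/7$. The ordinal does govern the gaps of the hierarchy and the size of the teams needed for exact simulation.

Our results concern PFIN only and make no claim about unrestricted FIN. For PFIN, they leave the following questions.

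1. Can the reduction in Theorem 4 be made deterministic? It would suffice to construct primes in given residue classes modulo $3^k$ in polynomial time.
2. What is the complexity of deciding whether a single rational belongs to $\mathcal A$? Our reduction shows that this is NP-hard under zero-error randomized reductions. Theorem 1 gives only approximate descriptions, so it does not put this problem in NP.
3. Can $9n$ in Theorems 5 and 7 be replaced by $n+O(1)$?
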